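# Smallest Decoys for Strong State-Based Opacity and NFA Minimization: Exhaustive Search Is Nearly Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how to make a discrete-event system strongly opaque without removing any behavior or creating any new observation. We attach a *decoy*, a separate automaton with only non-secret states, and ask for the smallest one. The results cover strong $K$-step, current-state, initial-state, and infinite-step opacity. Over a fixed alphabet, exhaustive search decides in time $2^{O(k^2+n)}$ whether an $n$-state system has a decoy with at most $k$ states. We first prove that, under the Exponential Time Hypothesis (ETH), time $2^{o(k^2)+O(n)}$ is impossible, even with two events that are both observable. Secondly, we apply the same construction to the state minimization of nondeterministic finite-state automata (NFAs). Under ETH, binary NFAs with $n$ states cannot be minimized in time $2^{o(n^2/\log n)}$, whereas $2^{O(n^2)}$ suffices. Finally, we consider approximation within a nondecreasing, efficiently computable ratio $\rho(n)$, up to a small constant times $n$. Under ETH, the exponent $n+(n/\rho)^2$ of exhaustive search is optimal up to a logarithmic factor for both problems, and up to a constant factor for decoys when $\rho\ge\sqrt{\log n}$.

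**Keywords.** Discrete-event system, strong state-based opacity, enforcement, NFA minimization, Exponential Time Hypothesis.

## 1 Introduction

A system is opaque if an intruder who knows its model and sees some of its events can never be certain that a secret behavior has occurred. For discrete-event systems, opacity has been enforced by supervisory control [6], by inserting outputs [7], and by enlarging the language of the system [8], among other means. A recent overview is [5].

The strong state-based notions require a secret run to be explained by a single run that avoids the secret states throughout the relevant period. Strong $K$-step opacity ($K$-SSO) originates in [2], strong infinite-step opacity (Inf-SSO) in [3], and strong current-state and initial-state opacity (SCSO and SISO) in [4]. Han, Zhang, and Li [1] introduced the version of $K$-SSO used here. All four notions can be verified in time $2^n$ times a polynomial for a system with $n$ states [1, 4].

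An aim of [1] is enforcement that is carried out before the system runs and costs about as much as verification. Its mechanism disables transitions. Its authors observe that this is unsuitable when all behavior must be kept, and they leave open the use of other structural changes that create no new behavior.

One such change always succeeds: place a non-secret copy of the system beside it. This doubles the model, so the question is how small the added part can be. We call the added part a *decoy*. Can a smallest decoy be found in single-exponential time, as verification can?

This question leads to a classical one. If all states are secret, a decoy must generate exactly the observable language, so finding a smallest decoy is a form of NFA minimization. That problem goes back at least to Kameda and Weiner [9]. It is PSPACE-complete [10], even for deterministic input [11]. It has no polynomial-time $o(n)$-approximation unless P = PSPACE [12], and it is also hard to approximate for deterministic input [13].

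Such hardness is often read as evidence that candidates must be enumerated (see, e.g., [21]). However, equivalence of NFAs is also PSPACE-complete and takes only time $2^{O(n)}$, while enumeration over a fixed alphabet takes time $2^{\Theta(n^2)}$. To our knowledge, the best previous bound for a fixed alphabet under ETH excludes only time $2^{o(n)}$ and comes from universality [14]. The same bound holds for opacity verification [15]. The doubly exponential lower bound for biclique cover [16] transfers to $k$-state NFAs, but it uses an alphabet of size exponential in $k$.

We close this gap up to a logarithmic factor in the exponent. The main contributions are as follows. All lower bounds assume ETH and hold over two events, both observable. All upper bounds are for a fixed alphabet.

- For each of the four notions, the existence of a decoy with at most $k$ states is decidable in time $2^{O(k^2+n)}$, but not in time $2^{o(k^2)+O(n)}$. A smallest decoy cannot be found in time $2^{o(n^2/\log n)}$ (Theorems 3.3 and 4.7).

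- NFAs with $n$ states cannot be minimized in time $2^{o(n^2/\log n)}$. Even for deterministic input, and for every fixed $c$, time $2^{o(k^2/\log k)}n^{O(1)}$ does not suffice to distinguish languages with a $k$-state NFA from languages that need more than $k^c$ states (Theorem 4.7).

- Both problems can be approximated within a factor $\rho$ in time $2^{O(n+(n/\rho)^2)}$. For nondecreasing, efficiently computable ratios up to a small constant times $n$, this exponent is optimal up to a logarithmic factor. For decoys with $\rho\ge\sqrt{\log n}$, it is optimal up to a constant factor (Theorem 4.8).

**Remark 1.** Several ingredients have precedents. Lemma 4.1 is a gap statement of rainbow-coloring type (cf. [18]). Its proof uses short lists of partial assignments, as does the combinatorial gap theorem of Barto and Kozik [17], and we give a direct argument. Pitt and Warmuth [19] used cycles of small automata to obtain gaps without the PCP theorem. The priority order on tracks in Section 4.2 is in the spirit of the graph products of [13]. The new step is to combine these ideas in one language that does not depend on a satisfying assignment, but has an NFA of roughly square-root size exactly when such an assignment exists.

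Section 2 fixes notation. Section 3 formulates the enforcement problem and gives the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$ and $\log n=\lceil\log_2 n\rceil$. An *NFA* is a tuple $A=(X,\Sigma,\delta,X_0,X_m)$ with transition function $\delta:X\times\Sigma\to2^X$, initial states $X_0$, and marked states $X_m$. Its size is $|A|=|X|$, and its accepted language is $\mathcal L_m(A)$. A *DFA* is a deterministic NFA. For a regular language $L$, let $\operatorname{ns}(L)$ be the least size of an NFA accepting $L$.

A *system* $G$ is an NFA in which all states are marked, and we write $\mathcal L(G)$ for its language. It comes with observable events $\Sigma_o\subseteq\Sigma$ and secret states $X_S\subseteq X$. The projection $P:\Sigma^*\to\Sigma_o^*$ erases the unobservable events. The *observation* of a run $x\xrightarrow{s}y$ is $P(s)$. A run is *initial* if it starts in $X_0$, and *non-secret* if none of its states lies in $X_S$. The disjoint union $G\uplus D$ keeps the states, transitions, and initial states of both systems.

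**Definition 1** ([1, 4]). A system $G$ is

1. *SCSO* if each initial run ending in $X_S$ has the observation of some non-secret initial run;
2. *SISO* if the same holds for each initial run starting in $X_S$;
3. *Inf-SSO* if the same holds for each initial run visiting $X_S$;
4. *$K$-SSO* if, for each initial run $x_0\xrightarrow{s_1}x_1\xrightarrow{s_2}x_2$ with $x_1\in X_S$ and $|P(s_2)|\le K$, there is an initial run $x_0'\xrightarrow{s_1'}x_1'\xrightarrow{s_2'}x_2'$ with $P(s_1')=P(s_1)$ and $P(s_2')=P(s_2)$ whose part from $x_1'$ to $x_2'$ is non-secret.

Below, "opaque" refers to any one of these notions, with any fixed $K\ge0$.

**Lemma 2.1** ([1, Sections 3.3 and 4.3], [4]). *Opacity of an $n$-state system can be decided in time $2^n(n|\Sigma|)^{O(1)}$.*

A *formula* is a Boolean formula in conjunctive normal form with three literals per clause, repetitions allowed. All algorithms are deterministic. ETH asserts that, for some $\varepsilon>0$, satisfiability of formulas with $v$ variables cannot be decided in time $O(2^{\varepsilon v})$. We use the following consequence of the sparsification lemma.

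**Lemma 2.2** ([20]). *Under ETH, satisfiability of formulas with at most $N$ clauses cannot be decided in time $2^{o(N)}$.*

A *ratio* is a nondecreasing function $\rho$ from positive integers to positive integers that is computable in time polynomial in its argument. A *$\rho$-approximation* returns, on an $n$-state input, a number between the optimum and $\rho(n)$ times the optimum. It need not construct an automaton.

## 3 Enforcement of strong state-based opacity by decoys

### 3.1 Problem formulation

**Definition 2.** A *decoy* for $G$ is a possibly empty system $D$ over $\Sigma_o$, all of whose states are non-secret, such that $\mathcal L(D)\subseteq P(\mathcal L(G))$ and $G\uplus D$ is opaque. The least size of a decoy is denoted by $\operatorname{dec}(G)$.

Thus every run of $G$ is kept, and the set of observations is unchanged. Opacity is required against an intruder who knows all of $G\uplus D$.

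**Problem 1.** Given a system $G$, compute $\operatorname{dec}(G)$.

**Problem 2.** Given an NFA $A$, compute $\operatorname{ns}(\mathcal L_m(A))$.

We always have $\operatorname{dec}(G)\le|G|$. Indeed, eliminating the unobservable transitions from a non-secret copy of $G$ gives a system $D$ with $\mathcal L(D)=P(\mathcal L(G))$. Every observation of $G\uplus D$ then has a non-secret initial run, which implies all four notions.

**Example 3.1.** Consider the system in Figure 1 of [1]. It has initial state $0$, secret states $5$ and $7$, one unobservable event $u$, and three branches
$$0\xrightarrow{a}1\xrightarrow{u}2,\qquad 0\xrightarrow{a}3\xrightarrow{u}4\xrightarrow{b}5,\qquad 0\xrightarrow{u}6\xrightarrow{a}7\xrightarrow{b}8.$$
State $2$ has a $b$-loop, state $5$ has a $c$-loop, and state $8$ has both. The observations are the prefixes of words in $ab\{b,c\}^*$. In [1], 2-SSO is enforced by disabling two transitions, which removes every observation containing $c$.

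The decoy $y_0\xrightarrow{a}y_1\xrightarrow{b}y_2$, with loops $b$ and $c$ at $y_2$, keeps all observations. It is a smallest decoy for 2-SSO. Every decoy must generate $abc$, and if two of the first three states of such a run coincided, it would also generate $b$, $c$, or $ac$.

Our hard instances have a form on which the four notions agree.

**Lemma 3.2.** *Let $\Sigma_o=\Sigma$ and $G=G_0\uplus G_1$, where $X_S$ is the state set of $G_1$. For each of the four notions, a non-secret system $D$ is a decoy for $G$ if and only if*
$$\mathcal L(G_1)\setminus\mathcal L(G_0)\ \subseteq\ \mathcal L(D)\ \subseteq\ \mathcal L(G).$$

**Proof.** An initial run of $G_1$ starts and ends in $X_S$. Each notion therefore requires an initial run with the same label that ends in a non-secret state; for $K$-SSO, take $s_2=\epsilon$. Such a run lies in $G_0\uplus D$. Conversely, if $\mathcal L(G_1)\subseteq\mathcal L(G_0)\cup\mathcal L(D)$, then every word of $G\uplus D$ has a non-secret initial run. The second inclusion is part of Definition 2. ∎

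### 3.2 Enforcement by exhaustive search

**Algorithm 1** (Search for a decoy).

*Input:* an $n$-state system $G$ and an integer $k\le n$.

*Output:* a smallest decoy if $\operatorname{dec}(G)\le k$, and "No" otherwise.

1. Enumerate the non-secret systems $D$ over $\Sigma_o$ with at most $k$ states, in order of size.
2. Return the first $D$ for which $\mathcal L(D)\subseteq P(\mathcal L(G))$ and $G\uplus D$ is opaque.
3. If there is none, return "No".

**Theorem 3.3.** *Fix the alphabet. For Problems 1 and 2, whether the optimum is at most $k$ can be decided in time $2^{O(k^2+n)}$, and a $\rho$-approximation can be computed in time $2^{O(n+(n/\rho(n))^2)}$. For Problem 2 with DFA input, the decision takes time $2^{O(k^2)}n^{O(1)}$.*

**Proof.** We may assume $k\le n$. There are $2^{O(k^2)}$ candidates. Each is tested in time $2^{O(n)}$ by the subset construction and Lemma 2.1. For Problem 2, enumerate NFAs and test equivalence instead. With DFA input, that test takes time $2^kn^{O(1)}$.

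To approximate, use $k=\lfloor n/\rho(n)\rfloor$. If the search succeeds, it finds the optimum. Otherwise the optimum exceeds $n/\rho(n)$, and we return $n$. ∎

## 4 Lower bounds for enforcement and minimization

An NFA with $O(\sqrt N)$ states can store an assignment to $N$ variables in its transitions. We construct a language whose words contain many pairs of strings, each string divided into $d$ tracks. An automaton that stores a satisfying assignment needs to compare only two tracks of each pair. If the formula is unsatisfiable, every automaton needs as many states as a comparison of all tracks would take.

Subsection 4.1 provides the combinatorial gap. Subsections 4.2 and 4.3 define the language and analyze its automata. Subsection 4.4 passes to systems with two events, and Subsection 4.5 derives the time bounds.

### 4.1 Probes and obstructions

Fix an integer $d\ge2$. Put $q=d(d+1)$, let $\mathcal G$ be the set of all maps $\{0,1\}^{3q}\to[d]$, and put
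$$m=8^{d-1}|\mathcal G|.$$
These depend only on $d$, and $m\ge d$. Let $\varphi$ be a formula in which at least $d$ variables occur.

**Definition 3.** A *probe* is a pair $\pi=(U,g)$, where $U$ is a $q$-tuple of clauses of $\varphi$ and $g\in\mathcal G$. Let $x_1,\dots,x_{3q}$ be the variables of the literals of $U$, in order. The *color* of $\pi$ under an assignment $\alpha$ is
$$\pi(\alpha)=g(\alpha(x_1),\dots,\alpha(x_{3q})).$$
For $\tau\in[d]$, we say that $\alpha$ *$\tau$-avoids* $\pi$ if $\alpha$ satisfies all clauses of $U$ and $\pi(\alpha)\ne\tau$. A *$\tau$-obstruction* is a sequence of $m$ probes such that no assignment $\tau$-avoids all of them. Repetitions are allowed in tuples and sequences.

**Lemma 4.1.**

1. *If $\alpha$ satisfies $\varphi$, every $\tau$-obstruction contains a probe $\pi$ with $\pi(\alpha)=\tau$.*
2. *If $\varphi$ is unsatisfiable, then for every map $\kappa$ from probes to $[d]$ there are a $\tau$ and a $\tau$-obstruction all of whose probes have $\kappa(\pi)=\tau$.*

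**Proof.** Part 1 is immediate from the definition. For part 2, let $\varphi$ be unsatisfiable, and suppose that $\kappa$ admits no such obstruction.

*Step 1: every tuple has a short list.* Let $U$ be a $q$-tuple whose variable set $\operatorname{var}(U)$ has at least $d$ elements. Define
$$Y_\tau(U)=\{\beta\in\{0,1\}^{\operatorname{var}(U)}:\ \pi(\beta)\ne\tau\text{ for all }\pi=(U,g)\text{ with }\kappa(\pi)=\tau\}.$$
Call such a tuple *$\tau$-narrow* if $|Y_\tau(U)|<d$.

We claim that $U$ is $\tau$-narrow for some $\tau$. Otherwise, choose pairwise distinct $\beta_\tau\in Y_\tau(U)$ for $\tau\in[d]$. Some probe $\pi=(U,g)$ has $\pi(\beta_\tau)=\tau$ for all $\tau$. For $\tau=\kappa(\pi)$, this contradicts $\beta_\tau\in Y_\tau(U)$.

*Step 2: one color suffices.* There is a $\tau$ such that every set $V$ of at most $d$ clauses is contained in a $\tau$-narrow tuple $U(V)$. Otherwise, choose a counterexample $V_\tau$ for each $\tau$. Also choose a set $V_0$ of at most $d$ clauses involving at least $d$ variables. A $q$-tuple listing $V_0\cup V_1\cup\dots\cup V_d$ then contradicts Step 1.

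Fix this $\tau$. Let $\Lambda(V)$ be the set of assignments that $\tau$-avoid every probe $\pi=(U(V),g)$ with $\kappa(\pi)=\tau$. There is at least one such probe, since otherwise $|Y_\tau(U(V))|\ge2^d$. There are at most $|\mathcal G|$ of them. Hence:

- (a) every member of $\Lambda(V)$ satisfies the clauses in $V$;
- (b) the members of $\Lambda(V)$ have fewer than $d$ distinct restrictions to the variables of $V$;
- (c) any $8^{d-1}$ or fewer of the sets $\Lambda(V)$ have a common member.

For (c), at most $m$ probes are involved. If no assignment $\tau$-avoided them all, repeating some of them would give an obstruction of the excluded kind.

*Step 3: some list is long.* Call a partial assignment *$j$-good* if every intersection of at most $j$ sets $\Lambda(V)$ contains an extension of it. Restrictions of $j$-good partial assignments are $j$-good. Put $t_i=8^{d-1-i}$. By (c), the empty assignment $\beta_0$ is $t_0$-good.

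Suppose that $\beta_i$ is $t_i$-good, where $i\le d-2$, and let $C$ be a clause. At most seven extensions of $\beta_i$ to the variables of $C$ satisfy $C$. We claim that one of them is $t_{i+1}$-good. If not, each is excluded by an intersection of at most $t_{i+1}$ sets. Intersect all these sets with $\Lambda(\{C\})$. This uses at most $7t_{i+1}+1\le t_i$ sets, and by (a) the result contains no extension of $\beta_i$. This is a contradiction.

Choose one such good extension for every clause. They cannot all agree with one another, because their union would satisfy $\varphi$. So two of them differ on a variable $z_{i+1}$ of $\varphi$ outside the domain of $\beta_i$. Both
$$\beta_{i+1}=\beta_i\cup\{z_{i+1}\mapsto0\}\quad\text{and}\quad\beta'_{i+1}=\beta_i\cup\{z_{i+1}\mapsto1\}$$
are therefore $t_{i+1}$-good.

After $d-1$ steps, the $d$ partial assignments $\beta'_1,\dots,\beta'_{d-1},\beta_{d-1}$ are $1$-good. Any two of them conflict on one of $z_1,\dots,z_{d-1}$. Let $V$ consist of at most $d-1$ clauses containing these variables. Then $\Lambda(V)$ contains an extension of each of the $d$ partial assignments, contrary to (b). ∎

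### 4.2 The language of a formula

Fix an integer $c\ge1$ and put $d=8c$. Until the end of Theorem 4.5, implicit constants depend only on $c$. We are given a formula $\varphi$ with at most $N$ clauses, where $N\ge2$, and an integer $R$ with $1\le R\le N^c$.

Let $\ell$ be the least positive integer with $2^{d\ell}\ge R$. Then
$$R\le2^{d\ell}=O(R),\qquad 4^\ell=O(N^{1/4}). \tag{1}$$

Add $d$ clauses $x\vee x\vee x$ on fresh variables, so that Lemma 4.1 applies. Let $w=2^\lambda$ be the least power of two with $w^2\ge3(N+d)$. Number the variables within $\{0,\dots,w^2-1\}$, and repeat clauses until there are exactly $w^2$. Let $\mu$ be the least power of two with $\mu\ge\sqrt\lambda$. Then $\mu\le w$, and
$$w=O(\sqrt N),\qquad w\mu+\lambda w/\mu=O(\sqrt{N\log N}). \tag{2}$$

Index the clauses by pairs $(y,z)$ with $0\le y<w\mu$ and $0\le z<w/\mu$. A literal on variable $iw+j$, where $0\le i,j<w$, is described by three numbers: its sign ($0$ or $1$), $i$, and $j$. Clause $(y,z)$ is thus described by nine numbers $e_1,\dots,e_9<w$. Its *record* is the word
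$$\triangleright\,a^yb\,a^zb\,a^{e_1}b\cdots a^{e_9}b.$$

Let $\Gamma$ consist of the letters $\triangleright,a,b,0,1,\#$, one letter for each $g\in\mathcal G$, and enough unused letters to make $|\Gamma|+1$ a power of two. For a probe $\pi=(U,g)$, let $\langle\pi\rangle$ be the concatenation of the $q$ records of $U$, followed by the letter $g$.

**Definition 4.** A *block* is a word $\langle\pi\rangle\,u\,\#\,v$ with $u,v\in\{0,1\}^{d\ell}$. Split $u=u_1\cdots u_d$ and $v=v_1\cdots v_d$ into *tracks* of length $\ell$. The block is *faulty* if $u\ne v$. Its *type* is then the least $\tau$ with $u_\tau\ne v_\tau$.

A word is *well-formed* if it is a concatenation of blocks. A well-formed word is

- *bad of type $\tau$* if it has exactly $m$ faulty blocks, all of type $\tau$, and their probes form a $\tau$-obstruction;
- *light* if it has no faulty block, or if the least type among its faulty blocks occurs fewer than $m$ times.

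Let $L\subseteq\Gamma^*$ be the set of all words that are not bad.

All light words and all ill-formed words belong to $L$. To prove that an automaton accepts only words of $L$, it therefore suffices to examine it on well-formed words.

### 4.3 Automata for the language

On a block, an automaton can compare one or two chosen tracks using $O(\ell4^\ell)$ states. It keeps a position counter and stores those tracks of $u$. We use this repeatedly.

**Lemma 4.2.** *One can construct in polynomial time an NFA $A_0$ with $O(\sqrt{N\log N})$ states that accepts only words of $L$, accepts every word of $L$ that is not light, and rejects every well-formed word without faulty blocks.*

**Proof.** The automaton is the union of four components.

*(i) Wrong format.* Consider concatenations of words shaped like blocks, in which the numbers $y<w\mu$, $z<w/\mu$, and $e_i<w$ of each record are arbitrary. A complete DFA with $O(w\mu+\ell)$ states recognizes these words, since it needs only one counter at a time. The first component is its complement.

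*(ii) Wrong record.* This component guesses a record and counts $y$, using $w\mu$ states. On the next letter $b$, it moves to a state $(z,i,r,\xi)$. Here $z<w/\mu$, $i\in[9]$, and $0\le r<\lambda$ are guessed, and $\xi$ is the opposite of bit $r$ of the true number $e_i$ of clause $(y,z)$.

It verifies $z$ by counting down, and then skips to the field for $e_i$. It counts that field modulo $2^{r+1}$ and enters a marked sink if bit $r$ of the count equals $\xi$. The number of states is
$$O\Big(w\mu+\lambda w/\mu+\sum_{r<\lambda}2^{r+1}\Big)=O(\sqrt{N\log N}).$$
On words of the right format, it accepts exactly when some record is incorrect. So (i) and (ii) together accept exactly the ill-formed words.

*(iii) Too many faults.* This component guesses $m+1$ blocks and verifies a differing track in each. It has $O(\ell4^\ell)$ states and accepts no bad word.

*(iv) No obstruction.* We first need a small family of assignments. Put $\nu=3qm$. For each prime $p$ among the first $2\lambda\nu^2$ primes, and each set $Z$ of at most $\nu$ residues modulo $p$, define an assignment by
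$$h(x)=1\iff x\bmod p\in Z.$$
Let $\mathcal H$ be the resulting family. Both the primes and $|\mathcal H|$ are bounded by $\lambda^{O(1)}$.

Every assignment to at most $\nu$ variables extends to a member of $\mathcal H$. Indeed, the product of the pairwise distances between their numbers is positive and less than $2^{2\lambda\nu^2}$. One of the listed primes does not divide this product, and the variables are distinct modulo that prime.

The component guesses $\tau\in[d]$ and $h\in\mathcal H$ at the start. It selects $m$ blocks and checks that

- each selected block has $u_\tau\ne v_\tau$, and $h$ $\tau$-avoids its probe;
- for each $\theta<\tau$, the $\theta$-th selected block has $u_\theta=v_\theta$.

The value $h(iw+j)$ is obtained from $a^iba^jb$ by a counter modulo $p$. At most two tracks are compared in each block. By (1), the component has $\lambda^{O(1)}\ell4^\ell=O(\sqrt N)$ states.

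Suppose that it accepts a bad word of type $\theta$. The selected blocks are faulty, so they are exactly the $m$ faulty blocks. They differ in track $\tau$, which gives $\theta\le\tau$. The second check excludes $\theta<\tau$. Hence $h$ $\tau$-avoids all probes of a $\tau$-obstruction, which is impossible.

It remains to show that enough words are accepted. Let $s\in L$ be well-formed and not light, and let $\tau$ be its least type. At least $m$ blocks have type $\tau$. If $s$ has more than $m$ faulty blocks, (iii) accepts it. Otherwise it has exactly $m$, all of type $\tau$. Since $s$ is not bad, some assignment $\tau$-avoids their probes. These probes involve at most $\nu$ variables, so some $h\in\mathcal H$ does the same, and (iv) accepts $s$.

Finally, (iii) and (iv) both require a faulty block, which proves the last assertion. ∎

The light words can be handled in two ways.

**Lemma 4.3.** *There are NFAs of the following sizes that accept all light words and only words of $L$:*

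1. *an NFA $A_1$ with $O(R)$ states, constructible in polynomial time;*
2. *an NFA $B_\alpha$ with $O(\sqrt N)$ states, for each assignment $\alpha$ satisfying $\varphi$.*

**Proof.** 1) In each block, $A_1$ skips $\langle\pi\rangle$ and stores the prefix of $u$ read so far. While reading $v$, it stores the suffix of $u$ that has not yet been compared. This takes $O(2^{d\ell})=O(R)$ states and determines whether the block is faulty and, if so, its type. Constant additional memory holds the least type seen and its number of occurrences, capped at $m$. Thus $A_1$ can accept a well-formed word exactly when it is light.

2) We first show how to compute $\pi(\alpha)$ while reading $\langle\pi\rangle$. On a variable description $a^iba^jb$, the automaton counts $i$. On the first $b$, it guesses $j$ and moves to the state $(j,\alpha(iw+j))$. It then verifies $j$ by counting down. This takes $O(w)$ states. Keeping the $3q$ values and applying $g$ costs only a constant factor.

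The automaton $B_\alpha$ guesses $\tau\in[d+1]$ at the start and checks that

- in each block whose color $\theta=\pi(\alpha)$ is less than $\tau$, we have $u_\theta=v_\theta$;
- if $\tau\le d$, the number of blocks with $u_\tau\ne v_\tau$ lies between $1$ and $m-1$.

The color is computed before the tracks are read, so the two costs add. By (1) and (2), the size is $O(w+\ell4^\ell)=O(\sqrt N)$.

A light word is accepted with $\tau$ equal to its least type, or with $\tau=d+1$ if it has no faulty block.

Now consider a bad word of type $\theta$. If $\theta<\tau$, Lemma 4.1(1) gives a faulty block of color $\theta$, and the first check fails there. If $\theta=\tau$, the count in the second check is $m$. If $\theta>\tau$, that count is $0$. So the word is rejected for every guess. ∎

By Lemmas 4.2 and 4.3,
$$L=\mathcal L_m(A_0)\cup\mathcal L_m(A_1),\qquad L=\mathcal L_m(A_0)\cup\mathcal L_m(B_\alpha)\ \text{ if $\alpha$ satisfies $\varphi$}. \tag{3}$$

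Let $\omega$ be the concatenation, in any order, of the blocks $\langle\pi\rangle u\#u$ over all probes $\pi$ and all $u\in\{0,1\}^{d\ell}$. The word $\omega^R$ is accepted by $A_1$ and rejected by $A_0$.

**Lemma 4.4.** *If $\varphi$ is unsatisfiable, every NFA $A$ with $\omega^R\in\mathcal L_m(A)\subseteq L$ has at least $R$ states.*

**Proof.** Suppose that $|A|<R$, and fix an accepting run on $\omega^R$. Some state $x$ occurs at two boundaries between copies of $\omega$. The run therefore contains a cycle at $x$ labeled $\omega^j$ with $j\ge1$. The parts before and after this cycle are labeled by powers of $\omega$.

In the first copy of $\omega$ on the cycle, let $x(\pi,u)$ be the state just after the letter $\#$ of the block $\langle\pi\rangle u\#u$. Since $|A|<2^{d\ell}$, for each probe $\pi$ there are $u\ne v$ with $x(\pi,u)=x(\pi,v)$.

Follow the cycle from its start to the position of $x(\pi,u)$. Then follow it from the position of $x(\pi,v)$ to its end. This gives a cycle at $x$ whose label is well-formed and has exactly one faulty block, namely $\langle\pi\rangle u\#v$. Let $\kappa(\pi)$ be the type of that block.

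By Lemma 4.1(2), there is a $\tau$-obstruction $\pi_1,\dots,\pi_m$ with $\kappa(\pi_i)=\tau$ for all $i$. Replace the original cycle by the concatenation of the cycles constructed for $\pi_1,\dots,\pi_m$. The new run is accepting, and its label is bad of type $\tau$. This contradicts $\mathcal L_m(A)\subseteq L$. ∎

### 4.4 Systems with two events

Let $|\Gamma|+1=2^\eta$, let $\dashv$ be a new letter, and fix a bijection $\operatorname{enc}:\Gamma\cup\{\dashv\}\to\{0,1\}^\eta$, extended to words. For $J\subseteq\Gamma^*$, define the prefix-closed language
$$\widehat J=\{\operatorname{enc}(s)\,r:\ s\in\Gamma^*,\ r\in\{0,1\}^*,\ |r|<\eta\}\ \cup\ \{\operatorname{enc}(s\dashv):\ s\in J\}.$$
The map $J\mapsto\widehat J$ preserves inclusions and unions, and $\operatorname{enc}(s\dashv)\in\widehat J$ holds exactly when $s\in J$.

*Encoding.* An NFA $A$ for $J$ yields a system $\widehat A$ for $\widehat J$ with at most $2^\eta(|A|+1)$ states. Add an unmarked initial state with loops on all letters of $\Gamma$. Add a terminal state entered by $\dashv$ from each marked state. Replace every state except the terminal one by a binary tree that reads one code word, and then mark all states. For a complete DFA, the additional initial state is unnecessary and the result is deterministic.

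*Decoding.* A binary NFA $E$ yields an NFA over $\Gamma$, on the same states, for $\{s:\operatorname{enc}(s\dashv)\in\mathcal L_m(E)\}$. Let each letter act as its code word, and mark the states from which $E$ accepts $\operatorname{enc}(\dashv)$.

We can now state the main reduction.

**Theorem 4.5.** *For every integer $c\ge1$ there are a constant $\gamma$ and an algorithm with the following property. Given $N\ge2$, a formula $\varphi$ with at most $N$ clauses, and an integer $1\le R\le N^c$, it constructs in time $N^{O(1)}$ a system $G$ with $\Sigma=\Sigma_o=\{0,1\}$, and a DFA for $\mathcal L(G)$, such that*

1. *$|G|\le\gamma(R+\sqrt{N\log N})$;*
2. *if $\varphi$ is satisfiable, then $\operatorname{dec}(G)\le\gamma\sqrt N$ and $\operatorname{ns}(\mathcal L(G))\le\gamma\sqrt{N\log N}$;*
3. *if $\varphi$ is unsatisfiable, then $\operatorname{dec}(G)\ge R$ and $\operatorname{ns}(\mathcal L(G))\ge R$.*

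*The same system works for all four notions and all $K$.*

**Proof.** Let $G=\widehat A_0\uplus\widehat A_1$, where exactly the states of $\widehat A_1$ are secret. Part 1 follows from Lemmas 4.2 and 4.3. By (3), $\mathcal L(G)=\widehat L$.

Suppose that $\alpha$ satisfies $\varphi$. By (3), the system $\widehat A_0\uplus\widehat B_\alpha$ also generates $\widehat L$. By Lemma 3.2, $\widehat B_\alpha$ is a decoy for $G$. This proves part 2.

Suppose that $\varphi$ is unsatisfiable, and let $E$ be either a decoy for $G$ or an NFA for $\mathcal L(G)$. The word $\operatorname{enc}(\omega^R\dashv)$ lies in $\mathcal L(\widehat A_1)\setminus\mathcal L(\widehat A_0)$. In both cases $E$ accepts this word and accepts only words of $\widehat L$; for a decoy, this is Lemma 3.2. Decoding $E$ and applying Lemma 4.4 gives $|E|\ge R$.

It remains to construct the DFA. There are polynomially many blocks, each of polynomial length. A complete DFA for $L$ stores the prefix of the current block, together with the probes and types of the faulty blocks already read. It enters a marked sink as soon as the input has no well-formed extension or contains more than $m$ faulty blocks. Since $m$ is constant, it has polynomially many states. Whether a stored list is an obstruction is decided by trying at most $2^{3qm}$ assignments. Encoding this DFA gives one for $\widehat L$. ∎

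For large approximation ratios we need a second, simpler reduction. Its conflict test is adapted from the universality construction of Fernau and Krebs [14]; see also [15].

**Proposition 4.6.** *There are a constant $\gamma$ and an algorithm that, given $N$ and a formula $\varphi$ with at most $N$ clauses, constructs in time $N^{O(1)}$ a system $G$ with $\Sigma=\Sigma_o=\{0,1\}$ and at most $\gamma N$ states, all secret. Both $\operatorname{dec}(G)$ and $\operatorname{ns}(\mathcal L(G))$ are at most $\gamma$ if $\varphi$ is unsatisfiable, and at least $N$ if $\varphi$ is satisfiable.*

**Proof.** Repeat clauses until there are exactly $N$, and now take $\Gamma=\{1,2,3\}$. A word $s\in\Gamma^N$ selects one literal from each clause. Call it *consistent* if no two selected literals are complementary. A consistent word exists exactly when $\varphi$ is satisfiable. Put
$$J=\Gamma^*\setminus\{szz:\ s\in\Gamma^N\text{ is consistent},\ z\in\Gamma^N\}.$$

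An NFA $A$ with $O(N)$ states accepts $J$ by guessing one of three defects:

- the length is not $3N$;
- the letters at positions $i$ and $i+N$ differ for some $i>N$;
- two positions $i<j\le N$ select complementary literals.

For the last defect, it counts to $i$ and reads the letter there. It then guesses and stores only the distance $j-i$ and a conflicting letter, and counts down. Let $G=\widehat A$, with all states secret. By Lemma 3.2, its decoys are the non-secret systems generating $\widehat J$.

If $\varphi$ is unsatisfiable, then $J=\Gamma^*$, so a system of constant size generates $\widehat J$. Otherwise, fix a consistent $s$. The $3^N$ words $sz$ have pairwise distinct residuals in $J$. By the subset construction, every NFA for $J$ has at least $N$ states. Decoding gives the same bound for $\widehat J$. ∎

### 4.5 Time complexity

**Theorem 4.7.** *Assume ETH. The following hold for $n$-state inputs with two events, both observable, and for each of the four notions of opacity.*

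1. *Whether $\operatorname{dec}(G)\le k$ cannot be decided in time $2^{o(k^2)+O(n)}$.*
2. *Neither Problem 1 nor Problem 2 can be solved in time $2^{o(n^2/\log n)}$.*
3. *For every fixed integer $c\ge1$, no algorithm running in time $2^{o(k^2/\log k)}n^{O(1)}$ distinguishes, given a DFA $A$ and an integer $k$, between $\operatorname{ns}(\mathcal L_m(A))\le k$ and $\operatorname{ns}(\mathcal L_m(A))>k^c$.*

**Proof.** Let $\varphi$ have at most $N$ clauses, with $N$ large. In each case, the assumed algorithm would decide satisfiability in time $2^{o(N)}$, contrary to Lemma 2.2.

1) Apply Theorem 4.5 with $c=1$, $k=\lfloor\gamma\sqrt N\rfloor$, and $R=k+1$. Then $\varphi$ is satisfiable if and only if $\operatorname{dec}(G)\le k$. Moreover, $k^2=O(N)$ and $n=O(\sqrt{N\log N})=o(N)$.

2) Take instead $R=\lfloor\gamma\sqrt{N\log N}\rfloor+1$. Either optimum is less than $R$ exactly when $\varphi$ is satisfiable. Again $n=O(\sqrt{N\log N})$, so $n^2/\log n=O(N)$.

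3) Apply Theorem 4.5 with $c+1$ in place of $c$, with $k=\lfloor\gamma\sqrt{N\log N}\rfloor$ and $R=k^c+1$. The resulting DFA has polynomial size, and $k^2/\log k=O(N)$. ∎

**Theorem 4.8.** *Assume ETH. There is a constant $\varepsilon>0$ such that the following holds for every ratio $\rho$ with $\rho(n)\le\varepsilon n$ for all large $n$. Define*
$$F_1(n)=n+\frac{n^2}{\rho(n)^2+\log n},\qquad F_2(n)=n+\frac{n^2}{\rho(n)^2\log n}.$$
*For $i=1,2$, Problem $i$ has no $\rho$-approximation running in time $2^{o(F_i(n))}$, even with two events that are both observable.*

**Proof.** Let $\gamma\ge1$ be an integer that serves both in Theorem 4.5 with $c=2$ and in Proposition 4.6. Put $\varepsilon=1/(2\gamma^2)$ and $\Delta=32\gamma^4$, and write $F=F_i$. Since $\rho$ is nondecreasing, for $n\ge2$ we have
$$n\le F(n)\le2n^2,\qquad F(n+1)\le4F(n).$$

Let $\varphi$ have at most $N$ clauses, with $N$ large. Compute the least $n\ge2$ with $F(n)\ge2\Delta N$. Then $F(n)=O(N)$ and $\sqrt N\le n\le2\Delta N$. In particular, $\log N\le2\log n$.

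We construct an instance with at most $n$ states on which a factor-$\rho(n)$ approximation decides satisfiability. It can be padded to exactly $n$ states by isolated secret initial states. This changes neither its language nor, by Lemma 3.2, its decoys.

*Case 1: $n\ge\Delta N$.* Apply Proposition 4.6 with the clause bound $\lfloor n/\gamma\rfloor\ge N$. The instance has at most $n$ states. Its optimum is at most $\gamma$ or at least $\lfloor n/\gamma\rfloor$, according to whether $\varphi$ is unsatisfiable or satisfiable. The approximation separates these cases because
$$\rho(n)\gamma\le n/(2\gamma)<\lfloor n/\gamma\rfloor.$$

*Case 2: $n<\Delta N$.* The second summand of $F(n)$ is then at least $\Delta N$. Put $k_0=\sqrt N$ for Problem 1 and $k_0=\sqrt{N\log N}$ for Problem 2. Using $\log N\le2\log n$, we obtain in both cases
$$n\ge4\gamma^2\max\{\sqrt{N\log N},\ \rho(n)k_0\}.$$
Apply Theorem 4.5 with $R=\lfloor n/(2\gamma)\rfloor\le N^2$. The instance has at most $n/2+n/(4\gamma)\le n$ states. Its optimum is at most $\gamma k_0$ if $\varphi$ is satisfiable, and at least $R$ otherwise. The approximation separates these cases because
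$$\rho(n)\gamma k_0\le n/(4\gamma)<R.$$

In both cases, satisfiability is decided in time $2^{o(F(n))}+N^{O(1)}=2^{o(N)}$, contrary to Lemma 2.2. ∎

**Remark 2.** Theorems 3.3 and 4.8 describe what can be done in time $2^{O(n)}$, the order of time needed for verification. The ratio $\lceil\sqrt n\rceil$ is attainable for both problems. Under ETH, no ratio $o(\sqrt n)$ is attainable for decoys, and no ratio $o(\sqrt{n/\log n})$ is attainable for NFA minimization.

**Remark 3.** For Inf-SSO, the hardness persists if transitions may also be disabled, added, or replaced. Let $G'$ be any Inf-SSO system with the same observations as $G$. Its non-secret part produces all these observations, so it has at least $\operatorname{ns}(P(\mathcal L(G)))$ non-secret states. In Theorem 4.5, this number is at least $R$ when $\varphi$ is unsatisfiable. When $\varphi$ is satisfiable, $G\uplus\widehat B_\alpha$ has only $O(\sqrt{N\log N})$ non-secret states. Consider any class of observation-preserving modifications that includes attaching a decoy. Under ETH, the number of non-secret states of an Inf-SSO result therefore cannot be minimized over that class in time $2^{o(n^2/\log n)}$.

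## 5 Concluding remarks

We studied the enforcement of strong state-based opacity by a smallest decoy, which keeps every run and adds no observation. Under ETH, this task cannot be carried out in the single-exponential time that suffices for verification, and the exponent $k^2$ of exhaustive search is optimal. The same reduction places the exponent for NFA minimization over a fixed alphabet of at least two letters between $n^2/\log n$ and $n^2$. It also determines, up to a logarithmic factor in the exponent, how much time approximation can save.

We have not removed the logarithmic factor for NFA minimization, or for exact decoy minimization measured in $n$ alone. It enters through the check of the clause records in Lemma 4.2. A formula with $N$ clauses may need order $N\log N$ bits, while a binary automaton with $k$ states has only $O(k^2)$ possible transitions.

A second open direction concerns added states that can be entered from the original system. Remark 3 covers this case for Inf-SSO when all non-secret states are counted. Our bounds do not cover it for $K$-SSO with small $K$, where the explaining run may pass through secret states earlier.
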